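# Beyond Repeated Consensus: Accelerated Decentralized PCA with Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) is a basic way to learn a shared representation from distributed data. We study its decentralized form: $L$ nodes hold symmetric $d\times d$ matrices and must find the top $r$ eigenvectors of their average by gossiping $d\times r$ messages. The known accelerated guarantee needs order $\log^2(1/\epsilon)$ rounds for accuracy $\epsilon$, while the known guarantees of order $\log(1/\epsilon)$ are not accelerated. We give an algorithm that has both advantages. After an initialization whose cost is independent of $\epsilon$, it uses $O(\sqrt{\chi\lambda_r/\Delta}\,\log(2+\Lambda/\lambda_r)\log(1/\epsilon))$ rounds. Here $\chi$ is the inverse spectral gap of the network, $\lambda_r$ is the $r$-th eigenvalue, $\Delta$ is the eigengap, and $\Lambda$ bounds the local matrices. If the local matrices lie within $\tau$ of their average, a weighted version uses $O(\sqrt\chi\,(\sqrt{\tau/\Delta}+\log(2+\Lambda/\tau))\log(1/\epsilon))$ rounds, at every rank. A lower bound for span algorithms matches the first rate up to a constant, and the second whenever its square-root term dominates.

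## I. Introduction

PCA extracts the dominant low-dimensional structure of a data set. When the data are spread over a network with no server, the covariance matrix is an average of local matrices, and a product with it can only be approximated by repeated exchanges between neighbors. The main cost is then the number of these exchanges, called gossip rounds.

Two separate improvements of the decentralized power method [2] are known. DeEPCA [3] makes the number of rounds per iteration independent of the target accuracy $\epsilon$, but its iteration count is linear in the inverse eigengap. ADePM [4] has an accelerated iteration count, but its rounds per iteration grow with $\log(1/\epsilon)$. Both also pay the logarithm of the inverse eigengap in every iteration, and neither bound improves when the nodes hold similar data. This leaves the following question open.

*Can decentralized PCA be accelerated with a per-iteration communication budget that depends on neither the accuracy nor the eigengap, and how many rounds are necessary?*

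Our starting point is an idea of Kang and Moothedath [1] from multi-task representation learning. They showed that the part of the consensus error that moves the subspace is proportional to the current subspace distance. The remaining disagreement between bases can be controlled by averaging the iterates before orthonormalizing them. A fixed agreement accuracy therefore suffices throughout.

Their argument uses the fact that every local gradient vanishes at the true subspace. PCA lacks this property, because the local matrices have different eigenvectors. We restore it with low-rank corrections, and we remove the dependence on the eigengap with an exact lifting of the eigenproblem to the network.

This paper makes three contributions.

- We develop *Dif-Cheb*, a diffusion-based Chebyshev method that converges from independent random starts. It is accelerated, and its average number of rounds per iteration after initialization is independent of $\epsilon$, the eigengap, $d$, $r$ and $L$, given the spectral gap of the network.
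- We give a weighted version whose rate is governed by the distance between the local matrices and their average. For similar data, this is a polynomial improvement over [2]–[4].
- We prove a lower bound for span algorithms that matches these rates as described in the abstract.

**Table I.** Gossip rounds, omitting constants and initialization. The parameters are defined in Section II, and $\sigma\asymp\lambda_r$. The first three rows follow Table 2 of [4].

| Method | Rounds |
|---|---|
| DePM [2] | $\sqrt\chi\,\frac{\sigma}{\Delta}\log\frac{\Lambda}{\Delta\epsilon}\log\frac1\epsilon$ |
| DeEPCA [3] | $\sqrt\chi\,\frac{\sigma}{\Delta}\log\frac{\Lambda}{\Delta}\log\frac1\epsilon$ |
| ADePM [4] | $\sqrt{\chi\sigma/\Delta}\,\log\frac{\Lambda}{\Delta\epsilon}\log\frac1\epsilon$ |
| **Dif-Cheb, plain** | $\sqrt{\chi\sigma/\Delta}\,\log(2+\frac{\Lambda}{\sigma})\log\frac1\epsilon$ |
| **Dif-Cheb, weighted** | $\sqrt\chi\,\big(\sqrt{\tau/\Delta}+\log(2+\frac{\Lambda}{\tau})\big)\log\frac1\epsilon$ |
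| **Lower bound** (with $\Lambda=\sigma+\tau$) | $\sqrt{\chi\min(\sigma,\tau)/\Delta}\,\log(2+\frac{\tau}{\sigma})\log\frac1\epsilon$ |

### A. Related Work

Decentralized power iterations go back to Kempe and McSherry [7]. They are commonly analyzed by treating the gossip error as additive noise, as in the noisy power method [8]. Aguié, Even and Massoulié [4] proved that the noise conditions of the accelerated method cannot be relaxed for adversarial noise. Those conditions scale with both $\epsilon$ and the eigengap, so our improvement has to use the structure of gossip errors. Other decentralized methods give non-accelerated linear rates [9] or convergence to stationary points [10].

With a central server and $r=1$, Garber, Shamir and Srebro [5] used similarity to obtain $\sqrt{\tau/\Delta}$ rounds, up to logarithmic factors. Chen et al. [6] extended that approach to several eigenvectors, computed one at a time. Our weighted method needs no server and computes all $r$ directions together.

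Several ingredients come from earlier work.

- The correction is a control variate in the spirit of subspace tracking [3]. Preconditioning by local matrices appears in [5], [16].
- The lifting is an exact augmented Lagrangian of the type introduced by Di Pillo and Grippo [14]. Its analysis follows the approach of relative perturbation theory [15].
- Chebyshev filtering [17] and Chebyshev gossip [11] are standard.
- The lower bound adapts the chain constructions of [11], [12]. Related logarithmic factors in convex optimization are studied in [13].

The new step is to show that the lifting preserves the eigengap at a gossip accuracy unrelated to that gap, and that after correction its bias is a small fraction of the current error.

## II. Notations and Problem Formulation

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $s_{\min}$ for the spectral norm, the Frobenius norm and the smallest singular value. A $d\times r$ matrix is *orthonormal* if its columns are. The orthogonal projection onto the range of $X$ is $P_X$. For two $r$-dimensional ranges, the subspace distance
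$$\mathrm{SD}(X,X'):=\|(I-P_X)P_{X'}\|_F=\|P_X-P_{X'}\|_F/\sqrt2$$
is a metric. It is at least the sine of the largest principal angle.

We write $\mathrm{qr}(Z)$ for the orthonormal factor of the QR decomposition with positive diagonal. If $Z$ is rank deficient, it is any orthonormal matrix whose range contains that of $Z$. We write $\mathrm{polar}(Z)$ for an orthonormal maximizer of $\operatorname{tr}(Q^\top Z)$.

A *family* $Z=(Z_g)_{g\in[L]}$ has one vector or matrix per node. Its mean is $\bar Z$, and its deviation is $\mathcal JZ:=(Z_g-\bar Z)_g$. Families carry the inner product $\langle Z,Z'\rangle:=\frac1L\sum_g\operatorname{tr}(Z_g^\top Z'_g)$, with norm $\|Z\|_{\rm av}$, also written $\|Z_g\|_{\rm av}$. A single vector or matrix is identified with the constant family.

**Problem Setting.** Node $g$ holds a symmetric matrix $A_g\in\mathbb R^{d\times d}$. The average $A=\frac1L\sum_gA_g$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ and orthonormal eigenvectors $u_1,\dots,u_d$. For $r<d$, let $U^\star=[u_1,\dots,u_r]$.

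**Decentralized Setting.** The gossip matrix $W$ is symmetric, doubly stochastic, and supported on the diagonal and the edges of the network. One round replaces a family of $d\times r$ matrices $Z_g$ by $\sum_{g'}W_{gg'}Z_{g'}$. Arithmetic is exact.

**Learning Objective.** Every node must output an orthonormal $U_g$ with $\mathrm{SD}(U_g,U^\star)\le\epsilon$.

**Assumptions.** The nodes know $L$ and the parameters below.

**Assumption 1.** There are $0<\Delta\le\sigma$ with $\lambda_{r+1}\le\sigma$ and $\lambda_r\ge\sigma+\Delta$.

For example, $\sigma=\max(\lambda_{r+1},\lambda_r/2)$ allows $\Delta=(\lambda_r-\lambda_{r+1})/2$. The shift $\sigma$ plays the role of the momentum parameter in [4].

**Assumption 2.** For all $g$, $\|A_g\|\le\Lambda$ and $\|A_g-A\|\le\tau$, where $\Delta\le\tau\le2\Lambda$.

The choice $\tau=2\Lambda$ is always valid, so similarity is not required.

**Assumption 3.** For some $\chi\ge2$, $\|W-\frac1L\mathbf 1\mathbf 1^\top\|\le1-1/\chi$.

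There are three difficulties.

1. The products $A_gU^\star$ differ across nodes, so a fixed amount of gossip leaves a bias even at the solution.
2. An additive perturbation argument requires the gossip error to be small relative to $\Delta$, which costs a logarithm of the inverse gap per iteration.
3. The nodes must agree on a basis in order to reuse earlier information, although gossip controls only their mean-square disagreement.

## III. A New Algorithm for Decentralized PCA

### A. Preliminaries

*1) Agreement Protocol.* The Chebyshev polynomial $T_m$ is bounded by one on $[-1,1]$ and increases on $[1,\infty)$. It satisfies
$$T_m(1+x)\ge\tfrac12(1+\sqrt{2x})^m\ge2^{m\sqrt{2x}-1},\qquad 0\le x\le\tfrac12.\tag{1}$$
Applying $T_m(W/\theta)/T_m(1/\theta)$ with $\theta=1-1/\chi$ gives the following.

**Proposition 1** (cf. [11]). For $0<\varrho<1$, $\lceil\sqrt\chi\log_2(2/\varrho)\rceil$ rounds implement a self-adjoint operator $\mathcal W_\varrho$ on families. It preserves means, fixes constant families, and satisfies $\|\mathcal W_\varrho Z-\bar Z\|_{\rm av}\le\varrho\|\mathcal JZ\|_{\rm av}$.

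*2) Parameters.* The algorithm has a *plain* mode and a *weighted* mode. Let $\nu=\sigma$ in the first and $\nu=1000\tau$ in the second, and put $\kappa:=2+\Lambda/\nu$.

In this section and in Sections V–VII, we divide all $A_g$ and $\sigma,\Delta,\tau,\Lambda$ by $\nu$, so that $\nu=1$. Then $\Delta\le1$ and $\tau\le2\kappa$. Set
$$\delta_*=\frac1{10\sqrt\kappa},\qquad \zeta=\frac{\Delta}{2000\kappa},\qquad(\omega,\rho,\delta_1)=\begin{cases}(0,\ \frac1{1000\kappa},\ \delta_*)&\text{plain},\\[2pt](1,\ \frac1{1000},\ \sqrt r)&\text{weighted}.\end{cases}$$
In both modes,
$$4(\rho+\omega)\tau\le0.01.\tag{2}$$

*3) The Lifted Operator.* Take symmetric matrices $\tilde A_g$ and an agreement accuracy $\varrho$. Put
$$\tilde D_g=\sigma I-\tilde A_g,\qquad M_g=(I+\omega\tilde D_g^2)^{1/2}.$$
In the plain mode $M_g=I$. Let $\mathcal D$ and $\mathcal M$ denote nodewise multiplication by $\tilde D_g$ and $M_g$. Define
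$$\mathcal S=\mathcal W_\varrho\mathcal D\mathcal W_\varrho,\qquad\mathcal B=I-\mathcal W_\varrho.$$
For a pair $(x,y)$ of families, compute $v=\mathcal Sx+\mathcal By$ and $z=2\mathcal B\mathcal M^{-1}\mathcal Bv$, and set
$$\mathcal H(x,y):=\big(\mathcal M^{-1}(v+\mathcal Sz+2\mathcal B\mathcal M\mathcal Bx),\ \ \mathcal M\mathcal B(x+z)\big).\tag{3}$$
One application of $\mathcal H$ uses ten agreement calls and two products with each $\tilde D_g$. The variable $y$ acts as a Lagrange multiplier for the constraint that $x$ is constant.

### B. Proposed Algorithm: Diffusion-based Chebyshev Iteration (Dif-Cheb)

Epoch $k$ has error level $\delta_k=2^{1-k}\delta_1$. It is *cold* if $k=1$ or $\delta_k>\delta_*$, and *warm* otherwise. The cold epochs form the initialization.

The operator $\mathcal H$ uses $\varrho=\rho$, except in epoch 1, where $\varrho=\rho\delta_1/\sqrt r$. With a sufficiently large absolute constant $C_0$, the remaining parameters are
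$$\text{warm: }\ m=\Big\lceil\frac{20}{\sqrt\Delta}\Big\rceil,\ \ \rho'=\frac{\zeta}{40\kappa^{3/2}};\qquad\text{cold: }\ m=\Big\lceil\frac{C_0\log(dL\kappa)}{\sqrt\Delta}\Big\rceil,\ \ \rho'=\frac{\zeta\delta_*}{40r\kappa^{3/2}}.$$
The operation $\mathrm{clip}$ lowers every singular value above $\tau$ to $\tau$.

> **Algorithm 1: Dif-Cheb**
>
> Start with $H_g=0$ and any orthonormal $U_g$. For $k=1,2,\dots$:
>
> 1. **Correction.** Set $K_g=(I-\frac12U_gU_g^\top)\,\mathrm{clip}(H_g)$ and $\tilde A_g=A_g-K_gU_g^\top-U_gK_g^\top$.
> 2. **Start.** If warm, set $X_g=U_g$. If cold, draw fresh independent standard Gaussian $X_g\in\mathbb R^{d\times r}$.
> 3. **Filter.** Compute $\mathbf Z=(Z,Y)=T_m\big(I-\frac14(\mathcal H+\frac\Delta{10}I)\big)(X,0)$ by the three-term recurrence.
> 4. **Local update.** Set $Q_g=\mathrm{qr}((\mathcal W_{\rho'}Z)_g)$. If warm, set $\breve U_g=Q_gQ_g^\top U_g$. If cold, set $\breve U_g=Q_g$ and reset $H_g=0$.
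> 5. **Diffusion and projection.** Set $U_g\leftarrow\mathrm{polar}((\mathcal W_{\rho'}\breve U)_g)$.
> 6. **Tracking.** With $G_g=A_gU_g-H_g$, set $H_g\leftarrow A_gU_g-(\mathcal W_{\rho'}G)_g$.
> 7. If $(\sqrt L+\sqrt\kappa)\delta_{k+1}\le\epsilon$, output $U_g$ and stop.

The matrix $H_g$ estimates $(A_g-A)U_g$. Line 1 uses it to make the local matrices nearly agree on the current subspace, while nearly preserving their mean. Line 3 does most of the work and uses only coarse agreement. Lines 4–6 make three more accurate agreement calls per epoch. In warm epochs, neither accuracy depends on $k$.

## IV. Main Result and Discussion

### A. Main Result

**Theorem 1.** Suppose that Assumptions 1–3 hold, and let $0<\epsilon\le1/2$. With probability at least $1-1/d$, Algorithm 1 returns $\mathrm{SD}(U_g,U^\star)\le\epsilon$ at every node. Put
$$N_{\rm init}=\sqrt{\chi\nu/\Delta}\,\log(r\kappa)\log(dL\kappa).$$

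1. In the plain mode, where $\nu=\sigma$ and $\kappa=2+\Lambda/\sigma$, the number of rounds is
$$O\Big(N_{\rm init}+\sqrt{\chi\sigma/\Delta}\,\log\kappa\,\log\tfrac1\epsilon\Big).$$
Each node multiplies $A_g$ by a $d\times r$ matrix $O(\sqrt{\sigma/\Delta}\log(dL\kappa/\epsilon))$ times.
2. In the weighted mode, where $\nu=1000\tau$ and $\kappa\le2+\Lambda/\tau$, the number of rounds is
$$O\Big(N_{\rm init}+\sqrt\chi\,\big(\sqrt{\tau/\Delta}+\log\kappa\big)\log\tfrac1\epsilon\Big).$$

All implied constants are absolute.

For the lower bound, take $r=1$ and a common starting vector $x_0$. Let $\mathcal K_g(0)$ be the smallest $A_g$-invariant subspace containing $x_0$. Let $\mathcal K_g(t+1)$ be the smallest $A_g$-invariant subspace containing $\mathcal K_g(t)$ and the spaces $\mathcal K_{g'}(t)$ of all neighbors $g'$.

A *span algorithm* is one whose output at node $g$ after $t$ rounds lies in $\mathcal K_g(t)$. As in [12], the amount of local computation is unrestricted. We do not restrict the message size either.

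**Theorem 2.** Let $\chi\ge128$, $0<160\Delta\le\min(\sigma,\tau)$ and $0<6\epsilon<\epsilon_0<1$. There is an instance with $r=1$ and $A_g\succeq0$ that satisfies Assumptions 1–3 with $\Lambda=\sigma+\tau$, and there is a vector $x_0$ with $\mathrm{SD}(x_0,U^\star)\le\epsilon_0$, such that every span algorithm needs
$$\Omega\Big(\sqrt{\chi\min(\sigma,\tau)/\Delta}\ \log\big(2+\tfrac\tau\sigma\big)\ \log\tfrac{\epsilon_0}{6\epsilon}\Big)$$
rounds before any node reaches accuracy $\epsilon$.

### B. Communication, Time and Sample Size

**Communication.** For $\tau\ge\sigma$, Theorem 2 matches the coefficient of $\log(1/\epsilon)$ in part 1 of Theorem 1, including the factor $\log\kappa$. For $\tau\le\sigma$, it matches part 2 whenever $\tau/\Delta\ge\log^2\kappa$. The warm epochs belong to the span class, since $\tilde A_g$ and its matrix functions preserve $\mathcal K_g(t)$.

The gain is not confined to very small $\epsilon$. For bounded $r$ and $\kappa$, the entire plain algorithm uses $O(\sqrt{\chi\sigma/\Delta}\log(dL/\epsilon))$ rounds, including initialization.

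**Time.** The plain mode accesses $A_g$ only through products. It needs $O(dr)$ additional memory, and the correction adds $O(dr^2)$ operations per product. The weighted mode also computes one local eigendecomposition per epoch.

**Sample size.** Suppose that each $A_g$ is the sample covariance of $n\ge d+\log L$ independent $N(0,\Sigma)$ vectors. Standard concentration gives $\max_g\|A_g-A\|=O(\|\Sigma\|\sqrt{(d+\log L)/n})$ with high probability. The factor $\sqrt{\tau/\Delta}$ thus decreases like $n^{-1/4}$ until it reaches a constant. The earlier bounds in Table I have no such decrease.

**Remark 1** (Scope). We do not show that $N_{\rm init}$ or the additive $\log\kappa$ in part 2 is necessary. We also do not analyze finite precision. For $r>1$, the block in line 3 can become ill-conditioned, because it is orthonormalized only at the end of an epoch.

## V. Preliminaries

**Definitions.** Let $D=\sigma I-A$ and $M=(I+\omega D^2)^{1/2}$. Then $M$ commutes with $A$, $I\preceq M\preceq\kappa I$, and $D\preceq M$. Put $\hat U=M^{-1/2}U^\star$, with columns $\hat u_j$. In both modes,
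$$D\hat u_j=-\mu_jM\hat u_j\quad\text{with}\quad\mu_j\ge0.9\Delta,\qquad j\le r.\tag{4}$$

We measure progress by
$$\mathrm{SD}_M(U):=\mathrm{SD}(M^{1/2}U,U^\star)=\min_R\|M^{1/2}(UR-\hat U)\|_F.$$
Since $I\preceq M\preceq\kappa I$,
$$\|(I-P_U)\hat U\|_F\le\mathrm{SD}_M(U),\qquad\mathrm{SD}(U,U^\star)\le\sqrt\kappa\,\mathrm{SD}_M(U).\tag{5}$$

The state $(U_g,H_g)_g$ is **$\delta$-accurate** if $\bar H=0$ and there is a single orthonormal matrix $U$ such that
$$\mathrm{SD}_M(U)\le\delta,\qquad\max\big\{\|U_g-U\|_{\rm av},\ \|H_g-(A_g-A)U\|_{\rm av}\big\}\le\zeta\min(\delta,1).\tag{6}$$
As in [1], the permitted consensus errors shrink with the subspace distance.

Let $\mathbb H$ be the space of pairs $w=(x,y)$ of vector families, with
$$\|w\|_{\mathbb H}^2=\langle x,\mathcal Mx\rangle+\langle y,\mathcal M^{-1}y\rangle.$$
Bold letters denote blocks of $r$ vectors of $\mathbb H$. Their norms, adjoints, projections and subspace distances refer to this inner product. Let $\mathcal U^\star$ be the range of $(\hat U,0)$. Finally, let $\tilde A$ and $\tilde D$ be the means of $\tilde A_g$ and $\tilde D_g$.

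The next bounds are standard. We include proofs because we apply them to perturbations of any size.

**Proposition 2** (Orthonormalization).

1. If $B$ has full column rank, then $\|\mathrm{polar}(B')-\mathrm{polar}(B)\|_F\le2\|B'-B\|_F/s_{\min}(B)$.
2. Suppose that $ZR=U+F$, where $U$ is orthonormal and $R$ is upper triangular with positive diagonal. Then $\|\mathrm{qr}(Z)-U\|_F\le4\sqrt r\|F\|_F$.

*Proof.* For part 1, let $Q,Q'$ be the polar factors and write $B=QS$. Then
$$\operatorname{tr}((Q-Q')^\top B)=\tfrac12\operatorname{tr}\big((Q-Q')^\top(Q-Q')S\big)\ge\tfrac12s_{\min}(B)\|Q-Q'\|_F^2.$$
Also $\operatorname{tr}((Q-Q')^\top B')\le0$. Subtract and apply Cauchy–Schwarz.

Part 2 is trivial if $\|F\|_F>1/2$. Otherwise $\mathrm{qr}(Z)=\mathrm{qr}(U+F)$. Differentiate the QR decomposition $U+tF=Q_tR_t$. The skew matrix $Q_t^\top\dot Q_t$ agrees with $Q_t^\top FR_t^{-1}$ below the diagonal, and $(I-P_{Q_t})\dot Q_t=(I-P_{Q_t})FR_t^{-1}$. Hence $\|\dot Q_t\|_F\le\sqrt2\|FR_t^{-1}\|_F\le2\sqrt2\|F\|_F$ on $[0,1]$. ∎

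**Proposition 3** ([18]). An $r\times r$ standard Gaussian matrix $G$ satisfies $\Pr(s_{\min}(G)\le t/\sqrt r)\le2.35\,t$ for all $t>0$.

## VI. Proof of Theorem 1

We show in three steps that an epoch halves the error, and then count the rounds. The lemmas are proved in Section VII.

***Step 1. The lifting preserves the gap.***

**Lemma 1.** Suppose that $\|\tilde A_g-A\|\le3\tau$ for all $g$, $\|\tilde A-A\|_F\le\Delta/10$, and $\varrho\le\rho$. Then $\mathcal H$ is self-adjoint on $\mathbb H$, and the following hold.

1. Exactly $r$ eigenvalues of $\mathcal H$ are at most $-\Delta/2$. The others lie in $[-\Delta/10,7]$.
2. Let $\mathcal V$ be the eigenspace of those $r$ eigenvalues. Every $w=(x,y)\in\mathcal V$ satisfies $\|w\|_{\mathbb H}\le3\sqrt\kappa\|\bar x\|$.
3. We have
$$\mathrm{SD}(\mathcal V,\mathcal U^\star)\le2(\varrho+\omega)\|(\tilde A_g-A)\hat U\|_{\rm av}+\frac2\Delta\|\tilde A-A\|_F.\tag{7}$$

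**Remark 2.** In (7), only the error in the *mean* matrix is divided by $\Delta$. The disagreement between nodes is not, and it matters only through its action on the target subspace. This is why $\rho$ can be chosen without regard to the eigengap.

***Step 2. The bias is a fraction of the current error.*** In Lemmas 2–4, fix an epoch $k$ and write $\delta=\delta_k$. Assume that $k=1$, or that the state at the start of the epoch is $\delta$-accurate.

**Lemma 2.** The hypotheses of Lemma 1 hold, and $\mathrm{SD}(\mathcal V,\mathcal U^\star)\le\delta/50$.

***Step 3. Filtering and diffusion.***

**Lemma 3.** In a warm epoch, $\mathbf Z$ has rank $r$ and
$$\mathrm{SD}(\mathbf Z,\mathcal V)\le\min(\delta,\delta_*)/50.\tag{8}$$
In a cold epoch, the same holds with conditional probability at least $1-(d\kappa)^{-3}$.

**Lemma 4.** If the conclusion of Lemma 3 holds, the state at the end of the epoch is $\delta/2$-accurate.

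***Step 4. Accuracy and complexity.*** There are at most $1+\log_2(10\sqrt{r\kappa})\le(d\kappa)^2$ cold epochs. By induction and a union bound, with probability at least $1-1/d$ the state after every epoch $k$ is $\delta_{k+1}$-accurate. At termination, (5) and (6) give
$$\mathrm{SD}(U_g,U^\star)\le\|U_g-U\|_F+\mathrm{SD}(U,U^\star)\le(\sqrt L+\sqrt\kappa)\delta_{k+1}\le\epsilon.$$

By Proposition 1, an epoch costs $O(\sqrt\chi\,(m\log(1/\varrho)+\log(1/\rho')))$ rounds. Since $\log(1/\Delta)\le2/\sqrt\Delta$, a warm epoch costs
$$O(\sqrt{\chi/\Delta}\,\log\kappa)\ \text{ (plain)},\qquad O(\sqrt\chi\,(\Delta^{-1/2}+\log\kappa))\ \text{ (weighted)}.$$
There are $O(\log(L/\epsilon))$ warm epochs. The part of their cost proportional to $\log L$ is $O(N_{\rm init})$.

The plain mode has one cold epoch, in which $\log(1/\varrho)=O(\log(r\kappa))$. The weighted mode has $O(\log(r\kappa))$ cold epochs, in which $\log(1/\varrho)=O(1)$. In both modes, a cold epoch has $\log(1/\rho')=O(m)$. The cold epochs therefore cost $O(N_{\rm init})$ in total.

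Each epoch uses $2m+1$ products with $A_g$, which gives the product count. Undoing the scaling replaces $\Delta$ by $\Delta/\nu$ and completes the proof. ∎

## VII. Proof of Lemmas

### A. Proof of Lemma 1

*1) Comparison of norms.* In the weighted mode, for every vector $\xi$,
$$\|M_g\xi\|=\|(\xi,\tilde D_g\xi)\|\le\|(\xi,D\xi)\|+3\tau\|\xi\|\le1.01\|M\xi\|.$$
The same holds with $M$ and $M_g$ exchanged. The square root is operator monotone, so
$$M/1.01\preceq M_g\preceq1.01M.\tag{9}$$
In the plain mode, (9) is trivial. In both modes, $M_g\succeq I$.

For families, write $|x|=\|M^{1/2}x\|_{\rm av}$ and $|y|_*=\|M^{-1/2}y\|_{\rm av}$. The operators $\mathcal J$, $\mathcal W_\varrho$ and $\mathcal B$ commute with $M$. Moreover, $\mathcal B$ vanishes on constants, and its spectrum on mean-zero families lies in $[0.999,1.001]$.

The norm of $M^{-1/2}\tilde D_gM^{-1/2}$ is at most $7\kappa$ in the plain mode and at most $2$ in the weighted mode. Since $\|\mathcal J\mathcal W_\varrho\|\le\rho$, it follows that
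$$|\mathcal J\mathcal Sx|_*\le0.01|x|.\tag{10}$$

*2) An exact decomposition.* With $v=\mathcal Sx+\mathcal By$, define
$$\Phi(x,y)=\langle x,\mathcal Sx\rangle+2\langle\mathcal Bx,y\rangle+2\langle\mathcal Bx,\mathcal M\mathcal Bx\rangle+2\langle\mathcal Bv,\mathcal M^{-1}\mathcal Bv\rangle.$$
Formula (3) is the gradient of $\Phi/2$ in $\mathbb H$. Thus $\mathcal H$ is self-adjoint, with quadratic form $\Phi$.

Put $x'=\mathcal Jx$ and $v'=\mathcal Jv$. Since $\mathcal W_\varrho$ fixes constants,
$$\langle x,\mathcal Sx\rangle=\bar x^\top\tilde D\bar x+2\langle x',\mathcal Sx\rangle-\langle x',\mathcal Sx'\rangle.$$
Also $\langle\mathcal Bx,y\rangle=\langle x',\mathcal By\rangle$. Therefore
$$\Phi(x,y)=\bar x^\top\tilde D\bar x+\Psi,\tag{11}$$
where
$$\Psi=2\langle x',v'\rangle-\langle x',\mathcal Sx'\rangle+2\langle\mathcal Bx',\mathcal M\mathcal Bx'\rangle+2\langle\mathcal Bv',\mathcal M^{-1}\mathcal Bv'\rangle.$$

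Let $a=|x'|$ and $b=|v'|_*$. The first two terms of $\Psi$ have total absolute value at most $1.01(a^2+b^2)$. By (9), the last two sum to between $1.97(a^2+b^2)$ and $2.03(a^2+b^2)$. Hence
$$0.9(a^2+b^2)\le\Psi\le3.1(a^2+b^2).\tag{12}$$

*3) The spectrum.* We have $\bar x^\top\tilde D\bar x\le1.1|\bar x|^2$, $|x|^2=|\bar x|^2+a^2$, and $b\le0.01|x|+1.001|y|_*$. So
$$\Phi\le3.1(|x|^2+b^2)\le7\|w\|_{\mathbb H}^2.$$

On the subspace $\{U^{\star\top}\bar x=0\}$, which has codimension $r$, we have $\bar x^\top D\bar x\ge0$. There, (11) and (12) give $\Phi\ge-\frac\Delta{10}\|w\|_{\mathbb H}^2$.

For a constant $u$, put $y_u=-\mathcal B^\dagger\mathcal Su$, where $\mathcal B^\dagger$ is the pseudoinverse. At $(u,y_u)$, the family $v$ equals the constant $\tilde Du$. Thus $a=b=0$, $z=0$, and
$$\mathcal H(u,y_u)=(\mathcal M^{-1}\tilde Du,\ 0).\tag{13}$$
By (9) and (10), $\|(u,y_u)\|_{\mathbb H}^2\le1.1|u|^2$. For $u$ in the range of $U^\star$, (4) now gives
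$$\Phi(u,y_u)=u^\top\tilde Du\le-0.8\Delta|u|^2\le-\tfrac\Delta2\|(u,y_u)\|_{\mathbb H}^2.$$
These pairs form an $r$-dimensional subspace. The min–max principle proves part 1.

*4) The mean is nondegenerate.* Let $w=(x,y)\in\mathcal V$. Since $\Phi(w)\le0$ and $\|\tilde D\|\le\kappa$, (11) and (12) give $a^2+b^2\le2\kappa\|\bar x\|^2$.

The pair $(0,\bar y)$ lies in the kernel of $\mathcal H$, so it is orthogonal to $w$. Hence $\|w\|_{\mathbb H}\le\|(x,\mathcal Jy)\|_{\mathbb H}$. Also $0.999|\mathcal Jy|_*\le b+0.01|x|$. It follows that
$$\|w\|_{\mathbb H}^2\le2(|\bar x|^2+a^2+b^2)\le6\kappa\|\bar x\|^2,$$
which proves part 2.

*5) The bias.* Fix $j\le r$, and put $e_j=\|(\tilde A_g-A)\hat u_j\|_{\rm av}$. Define
$$\xi_1=(0,y_{\hat u_j}),\qquad\xi_2=(\mathcal M^{-1}(\mathcal M-M)\hat u_j,0),\qquad\xi_3=(\mathcal M^{-1}(\tilde D-D)\hat u_j,0).$$
Using $M_g\succeq I$, we obtain
$$\|\xi_1\|_{\mathbb H}\le\frac{\varrho\,e_j}{0.999},\qquad\|\xi_2\|_{\mathbb H}\le\omega e_j,\qquad\|\xi_3\|_{\mathbb H}\le\|(\tilde A-A)\hat u_j\|.$$
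The first bound uses $\|\mathcal J\mathcal S\hat u_j\|_{\rm av}\le\varrho\|\mathcal J\mathcal D\hat u_j\|_{\rm av}\le\varrho e_j$. For the second, note that $f(t)=\sqrt{1+\omega t^2}$ is $\omega$-Lipschitz and that $D\hat u_j=t_j\hat u_j$ with $t_j=\sigma-\lambda_j$. The spectral theorem then gives
$$\|(f(\tilde D_g)-f(t_j)I)\hat u_j\|\le\omega\|(\tilde D_g-t_jI)\hat u_j\|=\omega\|(\tilde A_g-A)\hat u_j\|.$$

Let $w\perp\mathcal V$ be a unit eigenvector of $\mathcal H$, with eigenvalue $h\ge-\Delta/10$. Take its inner product with (13) at $u=\hat u_j$, and use (4):
$$(h+\mu_j)\langle w,(\hat u_j,0)\rangle_{\mathbb H}=-h\langle w,\xi_1\rangle_{\mathbb H}+\mu_j\langle w,\xi_2\rangle_{\mathbb H}+\langle w,\xi_3\rangle_{\mathbb H}.$$
Here $h+\mu_j\ge\max(|h|,\ 0.8\mu_j,\ 0.8\Delta)$. Divide by $h+\mu_j$, and sum squares over $j$ and over an orthonormal eigenbasis of $\mathcal V^\perp$. The triangle and Bessel inequalities give
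$$\|P_{\mathcal V^\perp}(\hat U,0)\|_F\le1.25(\varrho+\omega)\|(\tilde A_g-A)\hat U\|_{\rm av}+\frac{1.25}\Delta\|\tilde A-A\|_F.$$
By (9), $s_{\min}((\hat U,0))\ge0.99$. This proves (7). ∎

### B. Proof of Lemma 2

Clipping ensures $\|K_g\|\le\tau$, so $\|\tilde A_g-A\|\le3\tau$.

In epoch 1, $\tilde A_g=A_g$. The right side of (7) is then at most $2(\varrho+\omega)\tau\sqrt r=2(\rho+\omega)\tau\delta_1$, and (2) gives the claim.

For $k>1$, take $U$ from (6). Put $P=UU^\top$, $E_g=A_g-A$ and $K_g^\circ=(I-\frac12P)E_gU$. The ideal corrected matrix is
$$A_g^\circ:=A_g-K_g^\circ U^\top-UK_g^{\circ\top}=A+(I-P)E_g(I-P).$$
Its mean is exactly $A$. By (5), $\|(A_g^\circ-A)\hat U\|_F\le\tau\delta$.

Clipping is the Frobenius projection onto a convex set that contains $E_gU$. Hence
$$\|K_g-K_g^\circ\|_F\le\|H_g-E_gU\|_F+\tau\|U_g-U\|_F.$$
Together with (6), this gives
$$\|\tilde A_g-A_g^\circ\|_{\rm av}\le2\|H_g-E_gU\|_{\rm av}+4\tau\|U_g-U\|_{\rm av}\le\frac{\Delta\min(\delta,1)}{200}.$$
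Therefore $\|\tilde A-A\|_F\le\Delta\min(\delta,1)/200$. Since $\Delta\le\tau$, we also have $\|(\tilde A_g-A)\hat U\|_{\rm av}\le2\tau\delta$. Lemma 1 applies, and by (2) each term of (7) is at most $\delta/100$. ∎

### C. Proof of Lemma 3

Let $p$ be the polynomial applied to $\mathcal H$ in line 3. By Lemma 1 and (1), $|p|\le1$ on the spectrum of $\mathcal H|_{\mathcal V^\perp}$, and $p\ge\frac12e^{m\sqrt\Delta/4}$ on that of $\mathcal H|_{\mathcal V}$.

Let $\mathbf V$ be an orthonormal eigenbasis of $\mathcal V$, with $\mathcal H\mathbf V=\mathbf V\Theta$. Put $\mathbf X=(X,0)R$ for any invertible $R$. If $\mathbf V^*\mathbf X$ is invertible, then
$$\mathbf ZR\,(\mathbf V^*\mathbf X)^{-1}p(\Theta)^{-1}=\mathbf V+p(\mathcal H)P_{\mathcal V^\perp}\mathbf X(\mathbf V^*\mathbf X)^{-1}p(\Theta)^{-1}.$$
So $\mathbf Z$ has rank $r$, and
$$\mathrm{SD}(\mathbf Z,\mathcal V)\le2e^{-m\sqrt\Delta/4}\,\frac{\|P_{\mathcal V^\perp}\mathbf X\|_F}{s_{\min}(\mathbf V^*\mathbf X)}.\tag{14}$$

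*1) Warm epochs.* Take $R=(U^\top MU)^{-1/2}$, so that $\|R\|\le1$. By (9), the singular values of $(UR,0)$ lie in $[0.995,1.005]$. This block is within Frobenius distance $1.005\delta$ of $(P_{U^\star}UR,0)$, which lies in $\mathcal U^\star$ and has norm at most $1.005$. By (6),
$$\|\mathbf X-(UR,0)\|_F\le\sqrt{1.01\kappa}\,\zeta\delta\le0.001\delta.$$
Lemma 2 now gives $\|P_{\mathcal V^\perp}\mathbf X\|_F\le1.05\delta$. Since $\delta\le\delta_*<0.08$, we also get $s_{\min}(\mathbf V^*\mathbf X)\ge0.9$. The right side of (14) is thus at most $2e^{-5}(1.05/0.9)\delta\le\delta/50$.

*2) Cold epochs.* Take $R=I$ and condition on the past, which fixes $\mathcal H$. Let $(V_g)_g$ be the first component of $\mathbf V$. The columns of $\mathbf V^*\mathbf X$ are independent centered Gaussian vectors with covariance
$$\frac1{L^2}\sum_gV_g^\top M_g^2V_g\succeq\frac1L\bar V^\top\bar V\succeq\frac{I}{9\kappa L},$$
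by part 2 of Lemma 1. Also $\mathbb E\|\mathbf X\|_F^2\le2\kappa dr$.

Let $\beta=(d\kappa)^{-3}$. By Markov's inequality and Proposition 3, with probability at least $1-\beta$ the fraction in (14) is at most $30\kappa r\sqrt{dL}\,\beta^{-3/2}$. This is polynomial in $dL\kappa$. For large $C_0$, the right side of (14) is therefore at most $\delta_*/50$. Since $\delta\ge\delta_*$ in a cold epoch, (8) follows. ∎

### D. Proof of Lemma 4

*1) The mean block.* By Lemma 2 and (8), $\mathrm{SD}(\mathbf Z,\mathcal U^\star)\le\delta/25$.

Let $w=(x,y)$ be a unit vector in the range of $\mathbf Z$. By (8), its component orthogonal to $\mathcal V$ has norm at most $1/(500\sqrt\kappa)$. Part 2 of Lemma 1 then gives $\|\bar x\|\ge1/(4\sqrt\kappa)$. In particular, $\bar Z$ has rank $r$.

Write $Q:=\mathrm{qr}(\bar Z)=\bar ZR$. The last bound shows that $\|\mathbf ZR\|\le4\sqrt\kappa$. Since $\mathcal U^\star$ consists of constant families,
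$$\|\mathcal JZR\|_{\rm av}\le\|(I-P_{\mathcal U^\star})\mathbf ZR\|_F\le\sqrt\kappa\,\delta.$$
Proposition 1 gives
$$(\mathcal W_{\rho'}Z)_gR=Q+F_g,\qquad\|F_g\|_{\rm av}\le\rho'\sqrt\kappa\,\delta.\tag{15}$$

There is also a matrix $R_1$ with $\|\mathbf ZR_1-(\hat U,0)\|_F\le1.005\,\delta/25$. Taking the mean of the first component and using (9), we obtain
$$\mathrm{SD}_M(Q)\le\delta/2.\tag{16}$$

We mark the updated state by a superscript $+$. The new reference matrix $U^+$ will have the same range as $Q$. Thus (16) proves the first condition in (6), however the bases are oriented within that range.

*2) Diffusion in a warm epoch.* Let $B=P_Q\cdot\frac1L\sum_gU_g$. By (5), (6) and (16),
$$\|B-U\|_F\le\zeta\delta+\mathrm{SD}(Q,U)\le2\sqrt\kappa\,\delta\le0.2.$$
So $s_{\min}(B)\ge0.8$. Set $U^+=\mathrm{polar}(B)$. Proposition 2 gives $\|U^+-U\|_F\le4\sqrt\kappa\,\delta$.

By (15), $\|P_{Q_g}-P_Q\|_F\le\sqrt2\|F_g\|_F$. Write
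$$\breve U_g=(P_{Q_g}-P_Q)U_g+P_QU_g.$$
The last family has mean $B$ and deviation of norm at most $\zeta\delta$. Therefore $\|\mathcal W_{\rho'}\breve U-B\|_{\rm av}\le2\sqrt\kappa\,\rho'\delta$. By Proposition 2,
$$\|U_g^+-U^+\|_{\rm av}\le5\sqrt\kappa\,\rho'\delta\le\zeta\delta/2.\tag{17}$$

*3) Diffusion in a cold epoch.* Set $U^+=Q$, and recall that $\delta_*\le\delta\le\sqrt r$. Both parts of Proposition 2, together with (15), give
$$\|U_g^+-U^+\|_{\rm av}\le8\sqrt r\,\|F_g\|_{\rm av}\le8r\sqrt\kappa\,\rho'\le\zeta\delta_*/2.\tag{18}$$

*4) Tracking.* Line 6 preserves $\bar H=0$. Define
$$S_g=A_g(U_g^+-U^+),\qquad S'_g=(A_g-A)U^+-H_g.$$
The family $S'$ has mean zero, and $G_g=S_g+S'_g+AU^+$. Consequently,
$$H_g^+-(A_g-A)U^+=\big((I-\mathcal W_{\rho'})S-\mathcal W_{\rho'}S'\big)_g.$$
This family has norm at most $2\kappa\|U_g^+-U^+\|_{\rm av}+\rho'\|S'\|_{\rm av}$.

In a warm epoch, $\|S'\|_{\rm av}\le\tau\|U^+-U\|_F+\zeta\delta\le9\kappa^{3/2}\delta$. By (17), the tracking error is at most $19\kappa^{3/2}\rho'\delta\le\zeta\delta/2$.

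In a cold epoch, $H_g$ was reset, so $\|S'\|_{\rm av}\le2\kappa\sqrt r$. By (18), the tracking error is at most $18r\kappa^{3/2}\rho'\le\zeta\delta_*/2$. Here $\delta_*/2\le\min(\delta/2,1)$.

In both cases, (6) holds with $\delta/2$ in place of $\delta$. ∎

## VIII. Proof of Theorem 2

Put
$$\alpha=\frac{\min(\sigma,\tau)}{40},\qquad q=1-\sqrt{\Delta/\alpha},\qquad\ell=\Big\lfloor\sqrt{\chi/128}\Big\rfloor,\qquad p=\Big\lfloor\log_2\frac{\tau}{10\alpha}\Big\rfloor.$$
Then $q\ge1/2$, $\ell\ge1$ and $p\ge\max\{2,\log_2(2+\tau/\sigma)\}$.

***Step 1. The network.*** Form layers $j=0,\dots,2p\ell-1$ of sizes
$$n_j=2^{\lfloor\min(j,\,2p\ell-1-j)/\ell\rfloor}.$$
Thus $L=2\ell(2^p-1)$. Join every node of layer $j$ to every node of layer $j+1$, with weight $1/(4\max(n_j,n_{j+1}))$. Put the remaining weight on the diagonal.

The diagonal entries lie in $[1/2,7/8]$, so $W\succeq0$. A mean-zero vector supported on one layer is an eigenvector with eigenvalue at most $7/8$.

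On vectors that are constant within layers, $W$ acts as a reversible chain on a path, with masses $n_j$ and edge flows $\min(n_j,n_{j+1})/4$. The flow across each edge is at least $1/(8\ell)$ times the mass on its lighter side. For any set of layers, the lighter sides of its boundary edges cover either the set or its complement. The conductance is therefore at least $1/(8\ell)$.

Cheeger's inequality [19] says that the spectral gap is at least half the squared conductance. It is thus at least $1/(128\ell^2)\ge1/\chi$, and Assumption 3 holds.

The first $\ell$ layers and the last $\ell$ layers form two groups of $\ell$ nodes each. The distance between these groups is at least $p\ell$.

***Step 2. The matrices.*** Let $d=\lceil\log(1/\epsilon)/\log(1/q)\rceil$. With the coordinate vectors $e_j$, define
$$T=\sum_{j=1}^{d-1}(e_j+e_{j+1})(e_j+e_{j+1})^\top+(1+q^{-1})e_1e_1^\top+(1+q)e_de_d^\top.$$
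The vector $(q^j)_{j\le d}$ is an eigenvector with eigenvalue $2+q+q^{-1}\ge4+\Delta/\alpha$. Deleting the first row and column leaves a nonnegative matrix with row sums at most $4$. By interlacing, all other eigenvalues of $T$ are at most $4$.

Let $T_{\rm even}$ collect the terms of the sum with even $j$, and let $T_{\rm odd}=T-T_{\rm even}$. Both are positive semidefinite, with norm at most $5$. Give every node the matrix $(\sigma-4\alpha)I$. Add $\alpha(L/\ell)T_{\rm odd}$ at the nodes of the first group and $\alpha(L/\ell)T_{\rm even}$ at those of the second.

Then $A=(\sigma-4\alpha)I+\alpha T$, so Assumption 1 holds. The added matrices and their mean all lie between $0$ and $\tau I$, because $5\alpha2^{p+1}\le\tau$. Hence Assumption 2 holds with $\Lambda=\sigma+\tau$.

***Step 3. Propagation.*** Let $\mathcal E_k=\operatorname{span}(e_1,\dots,e_k)$. The squared distance from $u_1$ to $\mathcal E_k$ is
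$$\frac{q^{2k}-q^{2d}}{1-q^{2d}}\in[\,q^{2k}-\epsilon^2,\ q^{2k}\,].$$
Put $k_0=\lceil\log(1/\epsilon_0)/\log(1/q)\rceil$, and let $x_0$ be the projection of $u_1$ onto $\mathcal E_{k_0}$. Then $\mathrm{SD}(x_0,U^\star)\le\epsilon_0$.

An $\epsilon$-accurate output in $\mathcal E_k$ requires $q^k\le\sqrt2\epsilon$. Since $q^{k_0+1}\ge\epsilon_0/4$ and $\log(1/q)\le2(1-q)$, this forces
$$k-k_0-1\ge\tfrac12\sqrt{\alpha/\Delta}\,\log\frac{\epsilon_0}{6\epsilon}.$$

The space $\mathcal E_j$ is invariant under every local matrix, except those of the group whose parity is that of $j$. So coordinate $j+1$ can first appear only in that group. For $j>k_0$, this can happen only after coordinate $j$ has arrived from the other group, which takes at least $p\ell$ rounds. Reaching coordinate $k$ therefore takes at least $p\ell(k-k_0-1)$ rounds. This is the stated bound. ∎

## IX. Conclusion

We showed that accelerated decentralized PCA can run with a per-iteration gossip budget that is independent of the accuracy and of the eigengap. Low-rank corrections make the consensus bias proportional to the subspace error, which carries the principle of [1] over to nodes with different local solutions. An exact lifting keeps a small eigengap from amplifying that bias. The same construction exploits similar data at every rank, and the resulting rates are optimal for span algorithms in the regimes given in Section IV. Finite-precision analysis, adaptation to unknown spectral parameters, and time-varying networks remain open.
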